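# Which losses permit adaptive estimation of spatially varying coefficients from windows of fixed size?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Adaptive estimators of spatially varying coefficients pool residuals over a region in order to perform as well as if the error distribution were known. We ask when this is possible if each local window contains a fixed number $m$ of observations, the number of windows grows, and the coefficients are nearly constant within windows but unrestricted between them. The model has an intercept and $p-1$ continuous covariates, with $m\ge\max(3,p+1)$. The loss is nonconstant and locally Lipschitz, has a polynomially bounded gradient, and tends to its supremum at infinity. Under moment conditions, we prove that the known-error minimax risk is attainable for every error distribution if and only if the loss is a polynomial in the intercept error. Its dependence on the slope errors is immaterial. In particular, adaptation fails under absolute, quantile and Huber losses, however large the fixed $m$ is. For convex losses we also determine the best risk that can be guaranteed over all error distributions with a given residual distribution, and we construct an estimator that attains it.

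**Keywords:** adaptive estimation; characteristic function; loss function; Pitman estimator; spatially varying coefficient models

**Mathematics Subject Classification:** 62G05, 62C20

## 1. Introduction

A regression relation observed over a region often differs from place to place. Let $u_i\in D\subseteq\mathbb R^2$ be a location, $y_i$ a response, and $x_i\in\mathbb R^p$ a covariate vector whose first entry is 1. The spatially varying coefficient model is
$$y_i=x_i^\top\beta(u_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$
where the errors are independent, with a common unknown distribution $F$ of mean zero. The first coordinate of $\beta$ is the intercept and the others are the slopes. Geographically weighted regression [1] and its local linear version [2] estimate $\beta$ by least squares in a window around each location.

Least squares loses efficiency when $F$ is not Gaussian. Adaptive estimation [3, 4] seeks to recover this loss without knowing $F$. It was developed for nonparametric regression by Linton and Xiao [5] and for varying coefficient models by Chen et al. [6]. For model (1.1), Liu and Cui [7] pool the residuals from all locations in a kernel density estimate, maximize the resulting local likelihood, and assess the fit by its average squared error. Recently, Young et al. [8] matched the oracle local likelihood estimator even when the error distribution depends on the covariates. In these works the number of observations per window tends to infinity. The estimators are then asymptotically normal, and the choice of loss matters little.

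Windows cannot always grow. The coefficients may jump between clusters [9], or the data may consist of a few observations at each of many sites. The problem is then of Neyman–Scott type [10]. The known-error benchmark is Pitman's estimator [11, 12], which does depend on the loss. There are still many residuals to pool, so it is natural to ask **for which losses the pooled residuals are as good as knowing $F$.**

Two lines of work are close to this question. The first concerns replicated measurements. Under squared error and very general noise, Ignatiadis et al. [13] asymptotically do at least as well as the Bayes rule that uses all but one replicate. The noise distribution itself can be identified under conditions on the zeros of characteristic functions [14, 15] or on the tails of the signal [16]. The second line shows that, without such conditions, a density need not be determined by its higher-order autocorrelations [17, 18]. For us this means that the residuals need not determine $F$. Non-identification does not settle a decision problem, however, since some functionals may remain estimable; see [19] for examples in empirical Bayes estimation. To our knowledge, the losses for which it obstructs adaptation have not been determined.

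In this study we determine them, for designs with continuous covariates and $m\ge\max(3,p+1)$ observations per window, under the loss and moment conditions in the Appendix. Adaptation to all error distributions is possible exactly when the loss is a polynomial in the intercept error. The positive part uses all $m$ observations and places no condition on the zeros of the characteristic function, so it applies even when $F$ is not identified. The negative part holds already for a finite set of smooth positive densities with finite Fisher information. We also obtain the exact attainable risk for every convex loss satisfying our conditions.

Section 2 describes the estimator and states the results. Section 3 gives examples, and Section 4 discusses limitations. The regularity conditions and all proofs are in Appendix A.

## 2. Adaptive estimation with windows of fixed size

Divide the sample into $K$ disjoint windows of $m$ observations, and let $\beta_k\in\mathbb R^p$ be the coefficient vector at the center of window $k$. Stacking (1.1) within each window gives
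$$Y_k=X_k\beta_k+b_k+\varepsilon_k,\qquad k=1,\dots,K, \tag{2.1}$$
where $X_k$ is an $m\times p$ matrix with first column $\mathbf 1$, and $b_k$ is the error of the local constant approximation. We require $|b_k|\le K^{-1/4}$ and leave $\beta_1,\dots,\beta_K$ unrestricted. This covers repeated observations at $K$ sites, where $b_k=0$. For bounded covariates and large $K$, it also covers coefficients that are uniformly Lipschitz within windows of diameter $O(K^{-1/2})$.

Write $(X,\varepsilon)$ for a generic window, and put
$$H=(X^\top X)^{-1}X^\top,\qquad Q=I-XH.$$
The local least squares estimate is $\tilde\beta_k=H_kY_k$ and the residual vector is $R_k=Q_kY_k$.

Let $L:\mathbb R^p\to[0,\infty)$ be a loss that grows at most like $|v|^q$, where $q\ge1$ is an integer. Let $\mathcal F$ be the class of distributions with mean zero and a finite moment of order $q+1$. The maximal risk of an estimator is
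$$\mathcal R_K(\hat\beta,F)=\sup_{\beta,b}E_F\Big[\frac1K\sum_{k=1}^KL(\hat\beta_k-\beta_k)\Big].$$

Let $\mathcal G$ be the set of continuous, compactly supported functions $g:\mathbb R^{m\times p}\times\mathbb R^m\to\mathbb R^p$. When $b=0$, the corrected estimate $\tilde\beta_k-g(X_k,R_k)$ has risk
$$\rho(g,F)=E_FL\{H\varepsilon-g(X,Q\varepsilon)\}.$$
The oracle risk is the Pitman risk
$$V(F)=\inf_{g\in\mathcal G}\rho(g,F).$$
By Lemma A.1, no estimator has $\mathcal R_K(\hat\beta,F)<V(F)$, even if $F$ is known. We call a sequence of estimators *adaptive* if $\mathcal R_K(\hat\beta,F)\to V(F)$ for every $F\in\mathcal F$.

Write $F_*\sim F$ if $(X,Q\varepsilon)$ has the same distribution under $F_*$ and $F$. Let $[F]$ be the equivalence class of $F$ in $\mathcal F$. The following result describes what the residuals determine. Here $\bar\varepsilon$ is the average of the $m$ errors in a window.

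**Proposition 2.1.** *Assume Conditions 2 and 3 of the Appendix, and let $F,F_*\in\mathcal F$.*

(a) *$F_*\sim F$ if and only if $\varepsilon-\bar\varepsilon\mathbf 1$ has the same distribution under both.*

(b) *If $F_*\sim F$, then $E(\bar\varepsilon^{\,l}\mid\varepsilon-\bar\varepsilon\mathbf 1)$ is almost surely the same under both, for $l=1,\dots,q$.*

(c) *Let $F$ have variance $\sigma^2>0$ and characteristic function $\phi$. If every bounded connected component of $\{\phi=0\}$ is shorter than $\sqrt2(m-2)/\sigma$, then $[F]=\{F\}$.*

Since $F$ may not be identified, we do not plug in an estimate of it. We minimize the worst risk over the distributions that fit the residuals, as in distributionally robust optimization [20]. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{m\times p}\times\mathbb R^m$, and let $\|\cdot\|_\gamma$ be the norm of $L^2(\gamma)$. Let $\Psi_F$ be the characteristic function of $(X,Q\varepsilon)$, and put
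$$\nu(F)=(E_F|Q\varepsilon|^{q+1})^{1/(q+1)}.$$
Fix compactly supported Lipschitz functions $g_1=0,g_2,\dots$ that are dense in $\mathcal G$ for the supremum norm.

**Step 1.** From the pairs $(X_k,R_k)$ with $k$ odd, compute the empirical versions $\hat\Psi$ and $\hat\nu$ of $\Psi_F$ and $\nu(F)$. Put
$$\mathcal C=\{F'\in\mathcal F:\ \nu(F')<\hat\nu+1,\ \ \|\Psi_{F'}-\hat\Psi\|_\gamma<K^{-1/8}\}.$$

**Step 2.** Consider those $g_j$, $j\le K$, whose supremum norm and Lipschitz constant are at most $\log K$. Let $\hat g$ be the first of them to minimize $\sup_{F'\in\mathcal C}\rho(g_j,F')$, where an empty supremum is zero.

**Step 3.** For even $k$, set $\hat\beta_k^{\rm A}=\tilde\beta_k-\hat g(X_k,R_k)$. Exchange odd and even indices to estimate the remaining coefficients.

Define
$$\bar V(F)=\inf_{g\in\mathcal G}\ \sup_{F'\in[F]}\rho(g,F').$$

**Theorem 2.1.** *Under Conditions 1–4 of the Appendix, every $F\in\mathcal F$ satisfies*
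$$\limsup_{K\to\infty}\ \sup_{F'\in[F]}\mathcal R_K(\hat\beta^{\rm A},F')\le\bar V(F).$$
*If $L$ is also convex, then $\sup_{F'\in[F]}\mathcal R_K(\hat\beta,F')\ge\bar V(F)$ for every estimator $\hat\beta$ and every $K$.*

In particular, $\hat\beta^{\rm A}$ attains the oracle risk at every $F$ covered by Proposition 2.1(c). Our main result decides when the oracle risk can be attained at all $F$.

**Theorem 2.2.** *Under Conditions 1–4 of the Appendix, an adaptive sequence of estimators exists if and only if*
$$v_1\mapsto L(v_1,v_2,\dots,v_p)\ \text{ is a polynomial for every fixed }(v_2,\dots,v_p). \tag{2.2}$$

(a) *If (2.2) holds, then $\hat\beta^{\rm A}$ is adaptive.*

(b) *If (2.2) fails, there are a constant $c>0$ and finitely many mutually equivalent distributions $F_\theta\in\mathcal F$ such that, for every $K$ and every estimator,*
$$\max_\theta\{\mathcal R_K(\hat\beta,F_\theta)-V(F_\theta)\}\ge c.$$
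*Each $F_\theta$ has a positive density whose logarithm has bounded derivatives of every positive order.*

The idea is as follows. The residuals determine $\phi$ up to a phase that is constant on each component of $\{\phi\ne0\}$. This fixes the conditional moments of $\bar\varepsilon$, but not its conditional characteristic function at nonzero frequencies. Polynomials are precisely the functions of polynomial growth whose Fourier transform is concentrated at frequency zero.

## 3. Examples

**Example 1. (Losses)** Table 1 applies Theorem 2.2 to some familiar criteria. In the third row, the $\ell_j$ are any one-dimensional losses that satisfy Condition 1 and tend to infinity. Thus the slopes may be judged by absolute or quantile loss without any cost of adaptation, although the intercept may not.

**Table 1.** Existence of an adaptive estimator under Conditions 1–4.

| Loss $L(v)$ | Adaptation |
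|---|---|
| $\sum_jv_j^2$, the criterion underlying [7] | possible |
| $(\sum_jv_j^2)^{s/2}$, $s\ge1$ | possible exactly when $s$ is an even integer |
| $v_1^2+\sum_{j\ge2}\ell_j(v_j)$ | possible |
| Sum of absolute, quantile or Huber losses over all coordinates | impossible |
| Any bounded loss, such as $1-\exp(-\sum_jv_j^2)$ | impossible |

**Example 2. (Error distributions)** Proposition 2.1(c) covers all four error distributions simulated in [7].

- The normal and $t_3$ characteristic functions have no zeros.
- The normal mixture has $\phi(t)=e^{-t^2/8}\cos t$, whose zeros are isolated.
- The centered lognormal distribution is bounded below. Up to a phase, its characteristic function is the boundary value of a bounded analytic function on a half-plane, so it cannot vanish on an interval.

Hence $\hat\beta^{\rm A}$ attains the oracle risk at these distributions for every loss in Condition 1. For $t_3$, the moment condition restricts this statement to $q=1$.

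**Example 3. (Size of the gain)** Take $p=1$, absolute loss and centered standard exponential errors. The smallest error in a window is independent of the residuals and is a shifted exponential variable with rate $m$. Therefore $V(F)=(\log2)/m$, and $\hat\beta^{\rm A}$ attains this value by Proposition 2.1(c). For $m=3$ the limiting risk is about $0.231$, whereas least squares has risk $9e^{-3}\approx0.448$ when $b=0$.

## 4. Concluding remarks

For the fixed-window model (2.1), under Conditions 1–4, pooled residuals can replace knowledge of every error distribution exactly when the loss is a polynomial in the intercept error. A comparison in squared error therefore need not carry over to other criteria.

The results have some limitations. The estimator proves attainability but is not a practical algorithm, and we give no rate of convergence. The lower bounds use the freedom of the coefficients between windows, so they do not apply to a fixed smoothness class on the whole region. Discrete covariates and local linear designs are not covered by Condition 2. Finally, the constant in Theorem 2.2(b) is not explicit. It would be interesting to find how the worst-case cost of adaptation under absolute loss depends on $m$.

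## A. Appendix

The regularity conditions are as follows, for a fixed integer $q\ge1$.

1) The loss $L\ge0$ is nonconstant and locally Lipschitz, with $|\nabla L(v)|\le C(1+|v|)^{q-1}$ almost everywhere. As $|v|\to\infty$, $L(v)\to\sup L\in(0,\infty]$.
2) The window size is fixed, with $m\ge\max(3,p+1)$. The matrices $X_k=(\mathbf 1,Z_k)$ are independent and identically distributed, and $E\|H\|^q<\infty$. If $p\ge2$, then $Z_k$ has a Lebesgue density that is positive whenever all its rows lie in some fixed open ball $B$.
3) The errors are independent of each other and of the designs, with common distribution $F\in\mathcal F$.
4) Each $b_k$ is a Borel function of $X_k$ with $|b_k|\le K^{-1/4}$.

For independent nondegenerate Gaussian covariates, Condition 2 holds when $m\ge\max(3,p+q)$. Below, $C$ denotes a constant whose value may change, and $\mathrm i^2=-1$.

We use two elementary facts. First, if $W$ takes values in the domain of the functions in $\mathcal G$ and $E|e|^q<\infty$, then
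$$\inf_{g\in\mathcal G}EL\{e-g(W)\}=E\inf_{a\in\mathbb R^p}E\{L(e-a)\mid W\}. \tag{A.1}$$
Indeed, the conditional risk is continuous in $a$, so a measurable near-minimizer can be chosen among rational vectors. Truncation and Lusin's theorem then replace it by an element of $\mathcal G$, by dominated convergence.

Second, some diagonal entry of $Q$ is at least $1/m$, because its trace is at least one. Condition on $X$ and on the corresponding error. Since the other errors have mean zero, Jensen's inequality gives
$$\int|x|^{q+1}F(dx)\le\{m\,\nu(F)\}^{q+1}. \tag{A.2}$$
Hence any sequence in $\mathcal F$ with bounded $\nu$ has a subsequence converging weakly to an element of $\mathcal F$. Along this subsequence, $\Psi$ converges in $L^2(\gamma)$ and $\rho(g,\cdot)$ converges for each $g\in\mathcal G$. For the latter, use uniform integrability at fixed $X$, and then dominated convergence with $E\|H\|^q<\infty$. In particular, $[F]$ is weakly compact and $\rho(g,\cdot)$ is continuous on it.

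The next lemma adapts the classical diffuse-prior proof of minimaxity [12].

**Lemma A.1.** *Let $\lambda$ be a Borel probability measure on $[F]$. If $U$ is a Borel function with $\mathcal R_K(\hat\beta,F')\le U(F')$ on $[F]$, then*
$$\int U\,d\lambda\ge\inf_{g\in\mathcal G}\int\rho(g,F')\,\lambda(dF').$$

**Proof of Lemma A.1:** Set $b=0$. Draw $F'$ from $\lambda$, and independently draw $\beta$ uniformly from $[-M,M]^{pK}$. Put $e_k=H_k\varepsilon_k$, $e=(e_1,\dots,e_K)$ and $\mathcal D=(X_k,R_k)_{k\le K}$. The data are determined by $\mathcal D$ and $\tilde\beta=\beta+e$, so we may write $\hat\beta_k=\tilde\beta_k-a_k(\mathcal D,\tilde\beta)$. For $T<M$, restricting the integral below to $|z|_\infty\le M-T$ gives
$$
\begin{aligned}
EL(\hat\beta_k-\beta_k)&=(2M)^{-pK}\int E\big[L\{e_k-a_k(\mathcal D,z)\}1\{|z-e|_\infty\le M\}\big]dz\\
&\ge(1-T/M)^{pK}\,E\inf_a\psi_T(a),
\end{aligned}
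$$
where $\psi_T(a)=E[L(e_k-a)1\{|e|_\infty\le T\}\mid\mathcal D]$.

Let $M\to\infty$ and then $T\to\infty$. With the convention $L(e_k-\infty)=\sup L$, the functions $\psi_T$ are lower semicontinuous on the compact space $\mathbb R^p\cup\{\infty\}$ and increase with $T$. Their minima therefore increase to $\inf_aE\{L(e_k-a)\mid\mathcal D\}$.

Given $F'$, the windows are independent, and the distribution of $(X_l,R_l)_{l\ne k}$ does not depend on $F'$. Thus these pairs are also unconditionally independent of $(e_k,X_k,R_k)$, and conditioning on $\mathcal D$ may be replaced by conditioning on $(X_k,R_k)$. Monotone convergence, (A.1) and averaging over $k$ complete the proof. ∎

**Proof of Proposition 2.1:** Put $\Phi(t)=\prod_{j=1}^m\phi(t_j)$, and define $\phi_*$ and $\Phi_*$ from $F_*$ in the same way.

(a) Sufficiency follows from $Q\mathbf 1=0$. Conversely, $F_*\sim F$ implies $\Phi(Q\omega)=\Phi_*(Q\omega)$ for all $\omega$ and almost every $X$. By continuity, this holds for every full-rank $X$ whose covariate rows lie in $B$.

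Take $t\ne0$ with $\mathbf 1^\top t=0$. Since $m-1\ge p$, there are linearly independent vectors $\mathbf 1,c_2,\dots,c_p$ orthogonal to $t$. Multiply the $c_j$ by a small constant and add suitable multiples of $\mathbf 1$. This produces a full-rank design with covariate rows in $B$ and $X^\top t=0$, so that $Qt=t$. Hence
$$\Phi(t)=\Phi_*(t)\quad\text{whenever }\mathbf 1^\top t=0, \tag{A.3}$$
which is the assertion.

(b) Apply (A.3) to $t=(a+s,-a,-s,0,\dots,0)$. At $s=0$ we obtain $|\phi|=|\phi_*|$. Differentiating at $s=0$, as in Kotlarski's argument [14], and using the zero means gives
$$\phi'(a)\phi(-a)=\phi_*'(a)\phi_*(-a).$$
Thus $\chi=\phi_*/\phi$ has modulus one and is locally constant on the open set $S=\{\phi\ne0\}$.

We claim that all partial derivatives of $\Phi$ and $\Phi_*$ of order at most $q$ agree on the hyperplane $\mathbf 1^\top t=0$. There are three cases.

- If every $t_j$ is in $S$, then $\Phi_*/\Phi$ is constant near $t$ in $\mathbb R^m$. The constant is 1 by (A.3).
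- If some $t_j$ is a non-isolated zero of $\phi$, Taylor's theorem shows that $\phi$, $\phi_*$ and their first $q$ derivatives vanish at $t_j$. All the partial derivatives in question are then zero.
- The remaining points have a coordinate in the countable set of isolated zeros. They form a null subset of the hyperplane, so the claim extends to them by continuity.

Now apply $(\partial_1+\dots+\partial_m)^l$. It follows that $E[\bar\varepsilon^{\,l}\exp\{\mathrm it^\top(\varepsilon-\bar\varepsilon\mathbf 1)\}]$ is the same under both distributions for every $t$. Uniqueness of Fourier transforms of finite signed measures proves (b).

(c) Let $F_*\sim F$. Since $|\phi(s)|\ge1-\sigma^2s^2/2$, the interval $|s|<\sqrt2/\sigma$ lies in $S$, and $\chi=1$ there. Put $d=\sqrt2(m-2)/\sigma$. For $a,a'\in S$ with $|a-a'|<d$, apply (A.3) to $(a,-a',s,\dots,s)$ with $s=(a'-a)/(m-2)$. This gives $\chi(a)=\chi(a')$.

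Suppose that $\chi\ne1$ somewhere on $S\cap(0,\infty)$, and let $a^*$ be the infimum of such points. By the assumption on the zero set, $a^*-\sup\{S\cap[0,a^*)\}<d$. Hence two points of $S$ at distance less than $d$ have different values of $\chi$, a contradiction. By conjugate symmetry, $\chi=1$ on all of $S$, and so $\phi_*=\phi$. ∎

**Proof of Theorem 2.1:** The inequalities defining $\mathcal C$ are strict. Each supremum in Step 2 is therefore lower semicontinuous in the data, and the estimator is measurable.

Consider an even window; the odd windows are treated in the same way. Its data are independent of $\hat g$. Replacing $b_k$ by zero in this window changes the estimation error by at most $(\|H_k\|+\log K)K^{-1/4}$. By Condition 1 and (A.2), its risk under any $F'\in[F]$ is therefore
$$E\rho(\hat g,F')+O(K^{-1/4}\log^qK),$$
uniformly in $\beta$, $b$ and $F'$. The distribution of $\hat g$ is the same for all $F'\in[F]$.

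Let $\hat\nu_0$ and $\hat\Psi_0$ be computed from the unobserved pairs $(X_k,Q_k\varepsilon_k)$ with $k$ odd. Both $|\hat\nu-\hat\nu_0|$ and $\|\hat\Psi-\hat\Psi_0\|_\gamma$ are at most $K^{-1/4}$. For large $K$, the event
$$\mathcal E=\{\hat\nu_0\ge\nu(F)-1/2,\ \ \|\hat\Psi_0-\Psi_F\|_\gamma<K^{-1/8}/2\}$$
therefore implies $[F]\subseteq\mathcal C$. Its first requirement fails with probability $O(K^{-1})$, by Chebyshev's inequality applied to a fixed truncation of $|Q\varepsilon|^{q+1}$. Its second fails with probability $O(K^{-3/4})$, because $E\|\hat\Psi_0-\Psi_F\|_\gamma^2=O(K^{-1})$. Moreover, we always have
$$\mathcal C\subseteq\mathcal C_0=\{F''\in\mathcal F:\ \nu(F'')<\hat\nu_0+2,\ \ \|\Psi_{F''}-\hat\Psi_0\|_\gamma<2K^{-1/8}\}.$$

Fix $j$ and put $M_K=\sup_{F''\in\mathcal C_0}\rho(g_j,F'')$. For large $K$, the function $g_j$ is eligible in Step 2. Thus $\rho(\hat g,F')\le M_K$ on $\mathcal E$, and
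$$E\rho(\hat g,F')\le EM_K+O(K^{-3/4}\log^qK).$$

Almost surely, $\hat\nu_0\to\nu(F)$ and $\|\hat\Psi_0-\Psi_F\|_\gamma\to0$. By the compactness statement after (A.2), any sequence selected from the sets $\mathcal C_0$ has a subsequence converging to an element of $[F]$, along which the risks also converge. Hence, almost surely,
$$\limsup_KM_K\le\sup_{F''\in[F]}\rho(g_j,F'').$$
Also $M_K\le C(1+\hat\nu_0^q)$, which is uniformly integrable since $E\hat\nu_0^{q+1}=\nu(F)^{q+1}$. The same bound therefore holds for $\limsup_KEM_K$. Its right-hand side is continuous in $g_j$ for the supremum norm, so taking the infimum over $j$ proves the upper bound.

For the lower bound we use Fan's minimax theorem [21]. It allows the supremum and infimum to be exchanged for a real function that is continuous and concave in one argument, ranging over a compact convex set, and convex in the other, ranging over a convex set. When $L$ is convex, this applies to $\int\rho(g,F')\lambda(dF')$, with $\lambda$ ranging over the probability measures on the compact set $[F]$. Thus
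$$\sup_\lambda\inf_{g\in\mathcal G}\int\rho(g,F')\,\lambda(dF')=\bar V(F).$$
Lemma A.1 with constant $U$ gives the result. ∎

**Proof of Theorem 2.2(a):** Put $\varepsilon^\circ=\varepsilon-\bar\varepsilon\mathbf 1$. Since $H\mathbf 1=(1,0,\dots,0)^\top$ and $Q\mathbf 1=0$,
$$H\varepsilon-g(X,Q\varepsilon)=\bar\varepsilon\,(1,0,\dots,0)^\top+H\varepsilon^\circ-g(X,Q\varepsilon^\circ).$$
Under (2.2), the loss is thus a polynomial in $\bar\varepsilon$ whose coefficients are functions of $(X,\varepsilon^\circ)$. Its degree is at most $q$ by Condition 1. Condition on $(X,\varepsilon^\circ)$ and apply Proposition 2.1(a) and (b). We obtain $\rho(g,F')=\rho(g,F)$ for all $F'\in[F]$ and all $g\in\mathcal G$. Hence $\bar V(F)=V(F)$. Theorem 2.1 and Lemma A.1, applied with a point mass, complete the proof. ∎

**Proof of Theorem 2.2(b):** We multiply a band-limited density by a trigonometric polynomial. This way of producing densities with equal autocorrelations comes from [17, 18]. The task here is to choose the frequencies so that, for the given loss, the resulting distributions have no common optimal decision.

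*Step 1: a design and a residual vector.* Fix a nonconstant vector $z\in\mathbb Z^m$. Since $m\ge p+1$, the matrix $(X,z)$ has rank $p+1$ for almost every $X$: for $p=1$ this is immediate, and for $p\ge2$ one of its minors is a nonzero polynomial in $Z$. We can therefore fix a full-rank design $X^0$ in the support, with rows $x_j^\top$, whose column space contains no such $z$. Choose $r\in\ker (X^0)^\top$ such that
$$z^\top r\ne0\quad\text{for every nonconstant }z\in\mathbb Z^m\text{ with }|z|_1\le m. \tag{A.4}$$
The coordinates of $r$ are then distinct. Writing $r_\pi$ for the vector permuted by $\pi$, we have
$$r_\pi^\top r<r^\top r\quad\text{for every permutation }\pi\ne\mathrm{id}. \tag{A.5}$$

*Step 2: a slowly varying density.* Let $\zeta$ be an even Schwartz probability density whose Fourier transform is supported in $[-1,1]$. One such density is the normalized square of a real even Schwartz function with Fourier support in $[-1/2,1/2]$. Put $N=q+p+2$, let $w_0$ be the density proportional to $(1+|x|)^{-N}$, and set $w=w_0*\zeta$. Then $w$ is even, has Fourier support in $[-1,1]$, and satisfies
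$$(1+|x|)^{-N}\le\frac{w(y+x)}{w(y)}\le(1+|x|)^N, \tag{A.6}$$
because $w_0$ does. The same inequality for $w_0$ gives $w\asymp w_0$ and $|w^{(l)}|\le C_lw$ for every $l$.

For $\eta>0$ and $a,e\in\mathbb R^p$, define
$$w_\eta(x)=\eta w(\eta x),\qquad G(e)=\prod_{j=1}^mw_\eta(r_j+x_j^\top e),\qquad h_a(e)=\partial_1L(e-a)\,G(e).$$
Since $G(e)\le C(1+|e|)^{-N}$, the map $a\mapsto h_a$ is continuous into $L^1(\mathbb R^p)$. Write $\hat h_a(\omega)=\int h_a(e)\exp(\mathrm i\omega^\top e)\,de$. We claim that there is an $\eta>0$ such that
$$\text{for every }a\in\mathbb R^p,\quad \hat h_a(\omega)\ne0\ \text{ for some }\omega\text{ with }|\omega_1|>m\eta. \tag{A.7}$$

Suppose not. Then there are $\eta\to0$ and points $a=a(\eta)$ for which the functions
$$v\mapsto\partial_1L(v)\,G(v+a)/G(a)$$
have Fourier support in $\{|\omega_1|\le m\eta\}$. By (A.6), the ratio $G(v+a)/G(a)$ lies between $\prod_j(1+\eta|x_j^\top v|)^{-N}$ and its reciprocal, whatever $a$ is. These functions therefore converge to $\partial_1L$ as tempered distributions. It follows that the Fourier transform of $\partial_1L$ is supported in $\{\omega_1=0\}$.

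A tempered distribution has some finite order $l$. It annihilates every compactly supported test function whose derivatives up to order $l$ vanish on its support [22, Theorem 2.3.3]. Multiplication by $\omega_1^{l+1}$ therefore annihilates the Fourier transform of $\partial_1L$, so $\partial_1^{l+2}L=0$. Since $L$ is continuous, (2.2) follows, contrary to assumption. Fix $\eta$ satisfying (A.7).

*Step 3: the frequencies.* Define
$$\psi^0(a)=\int L(e-a)G(e)\,de\Big/\int G(e)\,de.$$
This function is continuous, tends to $\sup L$ at infinity, and has $\inf\psi^0<\sup L$. Choose $c_0$ strictly between these two values. Then $A=\{a:\psi^0(a)\le c_0\}$ is compact.

For $t\in\mathbb R^m$, put
$$J_a(t)=\sum_\pi\int h_a(e)\exp\{\mathrm i\,t_\pi^\top(r+X^0e)\}\,de,$$
where the sum runs over all permutations of $m$ coordinates. Given $a\in A$, choose $\omega$ as in (A.7), and choose $t^0$ with $(X^0)^\top t^0=\omega$. Then
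$$\frac1T\int_0^T\exp(-\mathrm is\,r^\top r)\,J_a(t^0+sr)\,ds\longrightarrow\exp(\mathrm i\,r^\top t^0)\,\hat h_a(\omega)\ne0\qquad(T\to\infty). \tag{A.8}$$
To see this, note that in the term indexed by $\pi$ the coefficient of $\mathrm is$ in the exponent is $r_\pi^\top(r+X^0e)-r^\top r$. For the identity permutation it is zero for all $e$. For any other permutation it is an affine function of $e$ that is nonzero at $e=0$ by (A.5), and hence nonzero almost everywhere. Dominated convergence gives (A.8).

We also have $|J_a(t)-J_{a'}(t)|\le m!\,\|h_a-h_{a'}\|_1$ for all $t$. Thus there are a neighborhood of $a$ and an unbounded set of $s>0$ such that $J_{a'}(t^0+sr)\ne0$ for all $a'$ in that neighborhood and all $s$ in that set. Cover $A$ by finitely many such neighborhoods, indexed by $l=1,\dots,d$. Choose the corresponding $s_1,\dots,s_d$ successively, and put
$$t^{(l)}=t^{0,l}+s_lr,\qquad t=(t^{(1)},\dots,t^{(d)})\in\mathbb R^{md}.$$
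By construction,
$$\text{for every }a\in A\text{ there is an }l\text{ with }J_a(t^{(l)})\ne0. \tag{A.9}$$

We take each $s_l$ so large, given its predecessors, that
$$|z^\top t|>m\eta\quad\text{for all nonzero }z\in\mathbb Z^{md}\text{ with }|z|_1\le m. \tag{A.10}$$
This is possible for the following reason. Let $z^{(l)}$ be the last nonzero block of $z$. If it is nonconstant, (A.4) makes $|z^\top t|$ tend to infinity with $s_l$. If it is constant, then $|z|_1\le m$ forces $z^{(l)}=\pm\mathbf 1$ and all other blocks to vanish. In that case $|z^\top t|=|\mathbf 1^\top t^{0,l}|=|\omega^{(l)}_1|>m\eta$, because the first column of $X^0$ is $\mathbf 1$.

*Step 4: equivalent error distributions.* Let $\Theta$ be the grid $\{2\pi j/(2m+1):0\le j\le2m\}^{md}$. For $\theta\in\Theta$ and $0<\kappa\le1/(2md)$, define
$$P_\theta(x)=1+\kappa\sum_{j=1}^{md}\cos(t_jx+\theta_j),\qquad f_\theta=w_\eta P_\theta.$$
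By (A.10), every $|t_j|$ exceeds $\eta$. Hence $f_\theta$ integrates to one and has mean zero. Since $1/2\le P_\theta\le3/2$, it is the density of some $F_\theta\in\mathcal F$ and has the smoothness stated in the theorem.

For $y\in\mathbb R^m$, expand
$$\prod_{j=1}^mP_\theta(y_j)=\sum_{|z|_1\le m}\exp(\mathrm iz^\top\theta)\,\Pi_z(y). \tag{A.11}$$
The coefficients do not depend on $\theta$ and satisfy $\Pi_z(y+s\mathbf 1)=\exp(\mathrm is\,z^\top t)\Pi_z(y)$. If $z$ is the indicator of block $l$, each factor must supply a different frequency from that block, so
$$\Pi_z(y)=(\kappa/2)^m\sum_\pi\exp\{\mathrm i\,(t^{(l)}_\pi)^\top y\}. \tag{A.12}$$

The density of $\varepsilon-\bar\varepsilon\mathbf 1$ at a point $y$ with $\mathbf 1^\top y=0$ is a constant multiple of $\int\prod_jf_\theta(y_j+s)\,ds$. The function $s\mapsto\prod_jw_\eta(y_j+s)$ has Fourier support in $[-m\eta,m\eta]$. By (A.10), every term of (A.11) with $z\ne0$ therefore integrates to zero. The density does not depend on $\theta$, and the $F_\theta$ are mutually equivalent.

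*Step 5: there is no common optimal decision.* Under $F_\theta$, given $X$ and $Q\varepsilon=R$, the density of $H\varepsilon$ at $e$ is proportional to $\prod_jf_\theta\{(R+Xe)_j\}$. Let $\psi_\theta(a\mid X,R)$ be the conditional expectation of $L(H\varepsilon-a)$ computed from this density.

As $\kappa\to0$, the ratio $\psi_\theta(a\mid X^0,r)/\psi^0(a)$ tends to one uniformly in $a$ and $\theta$. Fix $\kappa$ so small that every minimizer of every $\psi_\theta(\cdot\mid X^0,r)$ lies in $A$.

Suppose that one point $a$ minimizes all these functions. Differentiating with respect to $a_1$ gives
$$\sum_z\exp(\mathrm iz^\top\theta)\int h_a(e)\,\Pi_z(r+X^0e)\,de=0\qquad\text{for all }\theta\in\Theta.$$
The characters $\theta\mapsto\exp(\mathrm iz^\top\theta)$ with $|z|_\infty\le m$ are linearly independent on $\Theta$. Each integral is therefore zero. By (A.12), $J_a(t^{(l)})=0$ for every $l$, which contradicts (A.9).

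Consequently the nonnegative function
$$\Delta(X,R)=\min_a\frac1{|\Theta|}\sum_\theta\psi_\theta(a\mid X,R)-\frac1{|\Theta|}\sum_\theta\min_a\psi_\theta(a\mid X,R)$$
is strictly positive at $(X^0,r)$.

The conditional densities are continuous in $(X,R)$ and, near any full-rank $X$, are locally dominated by $C(1+|e|)^{-N}$. Thus $\psi_\theta$ is jointly continuous and tends to $\sup L$ as $|a|\to\infty$, locally uniformly in $(X,R)$. The minima above are therefore attained and $\Delta$ is continuous. The point $(X^0,r)$ belongs to the support of the common distribution of $(X,Q\varepsilon)$, because the error densities are positive. Hence
$$c=E\Delta(X,Q\varepsilon)>0.$$

Apply Lemma A.1 with the uniform distribution on $\Theta$, and then (A.1). For every estimator and every $K$,
$$\frac1{|\Theta|}\sum_\theta\mathcal R_K(\hat\beta,F_\theta)\ge\frac1{|\Theta|}\sum_\theta V(F_\theta)+c.$$
This proves (b). Since $\Theta$ is finite, no sequence of estimators is adaptive. ∎
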